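\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Oset}{\mathsf{O}}
\newcommand{\Uset}{\mathsf{U}}
\newcommand{\nil}{\mathrm{nil}}
\newcommand{\tin}{\mathit{in}}
\newcommand{\tout}{\mathit{out}}

\title{ELB-Tree Search Without CAS\\[4pt]
\large Polylogarithmic Worst-Case Steps from Unboundedly Many Read/Write Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This report asks what the semantics of ELB-trees cost when processes can only read and write. The ELB-trees of Bonnichsen, Karlsson and Probst~\cite{elb} use compare-and-swap (CAS) to maintain an atomic set of keys. Their range operations are specified by two sets: the keys $\Oset$ that are present throughout an operation, and the keys $\Uset$ that are present at some moment of it. An operation must not overlook $\Oset$, but it may return a key of $\Uset$.

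Without CAS one expects a linear cost. For $n$ processes, Jayanti, Tan and Toueg~\cite{jtt} proved that reading a counter or a snapshot built from registers takes $n-1$ steps in the worst case, even with unbounded memory. We show that range search escapes this bound. For keys in $\{1,\dots,u\}$, we give a deterministic wait-free data structure from read/write registers in which every operation takes
\[ O(\log u\cdot\log(nu)) \]
steps in the worst case, however long the execution is. The set holds \emph{items}, each with a key, and the operations are:
\begin{itemize}
\item Insert($e$) adds a new item with key $e$ and returns it.
\item Search($a,b$) returns some item of the set with a key in $[a,b]$, or nil if there is none.
\item Delete($x$) takes the item $x$ out of the set, if it is still there. Any process may call it.
\item Remove($a,b$) is a Search followed by a Delete of its result.
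\end{itemize}
The first three are linearizable. In addition, no key of $\Oset\cap[a,b]$ is smaller than the key that Search or Remove returns, which is the ordering guarantee of~\cite{elb}.

There are three restrictions. A key may be inserted again only after a Delete of its previous item has been invoked. Memory is not reclaimed, so the number of registers and the length of pointers grow with the execution. Finally, overlapping Removes may return the same item. Registers cannot prevent this, because an exclusive Remove solves two-process consensus~\cite{herlihy}.

Under the first two restrictions we also obtain a linearizable search for the exact minimum of a range, from registers, and an exclusive Remove, from registers and test-and-set bits. These two operations are lock-free, and their cost grows with the number of concurrent updates. We then prove two lower bounds. For $n\ge\log_2u+2$, our bound for Search is within a factor $O(\log(nu))$ of optimal. Deciding whether half of the keys are present takes $\Omega(\min(n,u))$ steps, even with the slack between $\Oset$ and $\Uset$.

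Earlier solutions from registers either scan one flag per key or use a snapshot~\cite{snap}, which takes $O(n)$ steps~\cite{inoue}. Polylogarithmic bounds are known for polynomially many updates~\cite{aac,aace}, with randomization~\cite{ach}, and in the amortized sense~\cite{baig}. We know of no earlier sublinear deterministic worst-case bound for unrestricted executions, even for testing whether the set is empty. Efficient structures for such queries use CAS or LL/SC. They include $f$-arrays~\cite{farray}, nonzero indicators~\cite{snzi} and augmented tries~\cite{fr}. The closest is Ko's wait-free relaxed trie~\cite{ko}. It also has an interval specification, and its nodes refer to update records that hold min registers. It takes $O(\log u)$ steps, but it uses CAS, and its predecessor query may return no answer during updates. Casta\~neda, Rajsbaum and Raynal~\cite{crr} study read/write queues and stacks in which overlapping removals may return the same item.

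Our structure is a binary tree over the keys, and each node displays an item from its range. We borrow the double refresh from~\cite{adt,farray}, max registers from~\cite{aac}, and the double collect from~\cite{snap}. A max register is fast only while its values are small, so each node must regularly be given a fresh one. Resetting by redirecting a pointer is standard (see~\cite{agw}), but a delayed reset erases newer information. The new idea is that \emph{a node is reset only by the write that first reveals a new item in its range}. However late that write comes, the insertion has not yet taken effect. A search that finds only this item can therefore finish the insertion and return it. An item is new only once, so each insertion resets just one node, and successive insertions of a key rotate through the levels.

Section 2 defines the model and the operations. Section 3 proves what the nodes display, and Section 4 derives the semantics. Section 5 bounds the number of steps. Section 6 gives the two lock-free operations, Section 7 proves the lower bounds, and Section 8 summarizes.

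\section{Definitions}

This section defines the specification, then the contents of items and nodes, and finally the operations.

There are $n\ge2$ asynchronous processes $0,\dots,n-1$, any of which may crash. A \emph{step} reads or writes one atomic multi-writer register. A register holds a constant number of integers and pointers, and every process has an unlimited supply of fresh registers with default contents. Times number the steps, invocations and responses. The state at time $t$ is the state after event $t$.

The sequential specification is the list in Section 1. We regard the key as part of an item. The argument of a Delete must be an item that some operation has returned. Callers obey the following \emph{convention}:
\begin{quote}
Insert($e$) is invoked only if Delete has already been invoked on the item of every earlier Insert($e$).
\end{quote}
Applications with equal keys can append the process number to each key, so that every key has a single inserter.

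A linearization~\cite{hw} determines a set of items $E(t)$ for each time $t$. Following~\cite{elb}, let:
\begin{description}
\item[$\Oset(t_1,t_2)$] be the keys that occur in $E(t)$ for all $t\in[t_1,t_2)$; and
\item[$\Uset(t_1,t_2)$] be the keys that occur in $E(t)$ for some $t\in[t_1,t_2)$.
\end{description}

Let $u=2^h$ with $h\ge1$. The tree is the complete binary tree whose leaves are the keys. The \emph{range} $R_v$ of a node $v$ is the set of keys below it. The \emph{path} of an item is the sequence $v_0,\dots,v_h$ of nodes from the leaf of its key to the root.

An item has a fixed key, a fixed level in $\{0,\dots,h\}$, and three flags \emph{ready}, \emph{dead} and \emph{gone}, which are initially false. Each key $e$ has a register $last[e]$. Each node $v$ has a register $v.stamp$, and each process has a private variable $memo[v]$. All of these are initially nil.

A node also has a \emph{state} $(\varepsilon,r,z,s)$, consisting of:
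\begin{description}
\item[$\varepsilon$] the name of an \emph{epoch};
\item[$r$] a round number;
\item[$z$] an item or nil; and
\item[$s$] an integer with $s\le r$.
\end{description}
The node \emph{shows} $z$ if $s=r$, and it \emph{shows} $\bot$ if $s<r$. The pair $(\varepsilon,r)$ is its \emph{tag}. The initial state is $(\varepsilon_0,0,\nil,-1)$, with priority $0$. A node supports:
\begin{description}
\item[Read()] which returns the state;
\item[Reset($x$)] which sets the state to $(\varepsilon,0,x,0)$, with priority $0$ and a new epoch name $\varepsilon$; and
\item[Offer($\varepsilon,r,z,s$)] which proposes this state. For process $p$, its priority is $2nr+p$ if $s=r$, and $2nr+n+p$ if $s<r$. It replaces the current state if that state has epoch $\varepsilon$ and a lower priority.
\end{description}
We treat these three operations as atomic until Lemma~\ref{node} implements them from registers.

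The updates are as follows, where \texttt{EMPTY} stands for $\bot$ and \texttt{v[i]} for the node $v_i$ on the path of $x$.
{\small
\begin{verbatim}
Refresh(v, x):                    // x is used only at a leaf
  (eps, r, z, s) := v.Read()
  if v is a leaf:
    d := x.dead
    if x.gone: return             // "cut short"
    y := EMPTY if d, otherwise x
  else:
    y := what the left child shows
    if y = EMPTY: y := what the right child shows
  if v.Read() has a tag other than (eps, r): return
  if y = EMPTY: v.Offer(eps, r+1, z, s)
  else:         v.Offer(eps, r+1, y, r+1)

Flush(v, x):
  Refresh(v, x); Refresh(v, x)

Install(x):
  if x.ready: return
  for i := 0 to h:
    Flush(v[i], x); v[i].stamp := (x, own process number)
  x.ready := true

Delete(x):
  if x.gone: return
  x.dead := true
  for i := 0 to h: Flush(v[i], x)
  x.gone := true

Insert(e):
  z := last[e]; j := 0
  if z != nil: Delete(z); j := (z.level + 1) mod (h + 1)
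  x := a new item with key e and level j
  last[e] := x
  v[j].Reset(x)                   // x is "born"
  Install(x); return x
\end{verbatim}
}
A search walks towards the smallest key and records the empty nodes it passes. It flushes their ancestors, unless the stamps show that it has done so before.
{\small
\begin{verbatim}
Scan(a, b):
  Q := the maximal nodes with range inside [a,b], left to right
  x := nil; V := {}; F := {}
  while Q is not empty:
    remove the first node v from Q                // "visit" v
    m1 := v.stamp; state := v.Read(); m2 := v.stamp
    if state shows an item y:
      x := y; Q := the children of v, left first  // none at a leaf
    else:
      add v to V, together with the tag of state
      if m2 != memo[v]: add all proper ancestors of v to F
      memo[v] := m1
  for v in F, by increasing height: Flush(v, nil)
  return (x, V)

Recheck(V):
  for v in V, with recorded tag (eps1, r1):
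    (eps, r, z, s) := v.Read()
    if eps != eps1 or s > r1: return z
  return nil

Search(a, b):
  (x, V) := Scan(a, b)
  if x = nil: x := Recheck(V)
  if x != nil: Install(x)
  return x
\end{verbatim}
}

\section{Search tree proof}

This section proves that the nodes are a sound guide for searches, although a reset can erase a node at any time. We begin with the life of an item.

\begin{lemma}\label{life}
An item is born, becomes ready, becomes dead and becomes gone in this order, as far as these events occur. Items with the same key have consecutive levels modulo $h+1$, and each is gone before the next is born. A node only holds born items with keys in its range.
\end{lemma}
\begin{proof}
We use induction on the execution. An item reaches other processes only through nodes and through $last$. It enters a node by its own Reset, by a Refresh of its leaf, or by being copied from the same node or a child. Insert and Search call Install before returning an item, so callers only delete ready items.

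By the convention, all earlier items with key $e$ are ready when Insert($e$) is invoked. Their writes to $last[e]$ are therefore over, and took place in order. So $z$ is the previous item with key $e$, and a caller has already invoked Delete($z$). The call to Delete($z$) inside Insert returns only when $z$ is gone. The remaining claims follow from the order of the lines.
\end{proof}

To treat leaves like other nodes, we give the leaf of $e$ an imaginary child, its \emph{source}. The source shows the most recently born item with key $e$, provided it exists and is not dead. Otherwise it shows $\bot$. We write $v_{-1}$ for the source below the path of an item.

A \emph{round} of a node is a maximal time interval in which its tag is constant. Tags never recur. Within an epoch the round number grows by one at a time, since round $r+1$ is only offered after round $r$ was read. We write $\rho-1$ and $\rho+1$ for the rounds before and after $\rho$, also across epochs.

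\begin{lemma}\label{round}
Every node $v$ of the tree has the following properties.
\begin{enumerate}
\item[(a)] Once $v$ shows $\bot$, it does so for the rest of the round.
\item[(b)] The first round of a noninitial epoch shows only the item born at its start. Let $\rho$ be a round that is not the first of its epoch. If $v$ shows an item in $\rho$, then a child showed that item during $\rho-1$. If $v$ shows $\bot$ in $\rho$, then every child showed $\bot$ at some time during $\rho-1$.
\item[(c)] If a Flush of $v$ starts by reading round $\rho$ and is not cut short, then round $\rho+2$ begins before the Flush returns.
\item[(d)] If the state is $(\varepsilon,r,z,s)$, then $v$ has shown $\bot$ in every round $(\varepsilon,j)$ with $s<j\le r$. Either $v$ has shown the item $z$ in round $(\varepsilon,s)$, or $(\varepsilon,z,s)=(\varepsilon_0,\nil,-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
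(a) Among states with the same tag, those showing $\bot$ have the highest priorities.

(b) No Offer has round number $0$. An Offer for $\rho$ uses a value $y$ obtained between two Reads of round $\rho-1$. This proves the claim for internal nodes. At a leaf, suppose that Refresh finds $x$ not dead. By Lemma~\ref{life}, $x$ is then the latest item with its key, so the source shows $x$. If Refresh finds $x$ dead and then not gone, the source shows $\bot$ at the latter read.

(c) A Refresh that is not cut short either observes a new tag or makes an Offer for the next round. In both cases the round that it first read is over when it returns. Flush does this twice.

(d) The claim holds for initial states, reset states and offered states that show an item. An offered state that shows $\bot$ copies $z$ and $s$ from a state of the previous round, so induction applies.
\end{proof}

Let $x$ be an item that becomes ready. Let $\tin(x)$ be the time at which $x.ready$ is first set, and call the Install that sets it the \emph{first installation}. None of its flushes is cut short, since $x$ is not yet gone. If its Flush of $v_i$ starts by reading round $\rho$, put $\rho_i=\rho+2$, and let $\tau_i(x)$ be the time at which $\rho_i$ begins. Let $\tau_{-1}(x)$ be the time of birth. By Lemma~\ref{round}(c),
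\begin{equation}\label{order}
\tau_{i-1}(x)<\text{the start of round }\rho_i-1<\tau_i(x)<\tin(x)
\qquad(0\le i\le h).
\end{equation}
The first installation writes $v_i.stamp$ between $\tau_i(x)$ and $\tin(x)$.

The next lemma is the central invariant. Once an item has passed a node, that node can become empty only if the item is dead, and no delayed process can bring the item back to it.

\begin{lemma}\label{final}
Let $-1\le i\le h$, and suppose that $v_i$ shows $\bot$ at a time $t\ge\tau_i(x)$. Then $x$ is dead at $t$, and none of $v_{-1},\dots,v_i$ shows $x$ at or after $t$.
\end{lemma}
\begin{proof}
For $i=-1$ this follows from the definition of the source and Lemma~\ref{life}. Let $i\ge0$, and let $\rho\ge\rho_i$ be the round of $v_i$ at $t$. It shows $\bot$ and is not the initial round, so it is not the first of an epoch. By Lemma~\ref{round}(b), $v_{i-1}$ showed $\bot$ at a time $t'$ in round $\rho-1$ of $v_i$. By~\eqref{order}, $t'>\tau_{i-1}(x)$. By induction, $x$ is dead at $t'$, and none of $v_{-1},\dots,v_{i-1}$ shows $x$ from $t'$ on.

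The node $v_i$ shows $\bot$ for the rest of $\rho$ (Lemma~\ref{round}(a)). A later round could show $x$ only if $x$ were born at its start, or if $v_{i-1}$ showed $x$ during the preceding round (Lemma~\ref{round}(b)). Both would have to happen after $t'$, which is impossible.
\end{proof}

\begin{lemma}\label{full}
For $0\le i\le h$, the node $v_i$ never shows $\bot$ in round $\rho_i$.
\end{lemma}
\begin{proof}
Otherwise $v_{i-1}$ showed $\bot$ at a time $t'$ in round $\rho_i-1$ of $v_i$ (Lemma~\ref{round}(b)). By~\eqref{order}, $\tau_{i-1}(x)<t'<\tin(x)$. So $x$ is dead before it is ready (Lemma~\ref{final}), contradicting Lemma~\ref{life}.
\end{proof}

\begin{lemma}\label{flush}
Suppose that $x$ is born before $t$, and that none of $v_{-1},\dots,v_i$ shows $x$ at or after $t$. If $v_{i+1},\dots,v_h$ are flushed in this order after $t$, and no flush is cut short, then no node shows $x$ from the end of the last flush on.
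\end{lemma}
\begin{proof}
Consider any round of $v_{i+1}$ that is current at or after the end of its flush. Its predecessor began after $t$ (Lemma~\ref{round}(c)), so it cannot show $x$ (Lemma~\ref{round}(b)). Repeat the argument for each higher node.
\end{proof}

\section{Correctness}

This section defines the atomic set and derives the semantics of the operations. Fix an execution. Let $\tout(x)$ be the earliest time after the birth of $x$ from which no node or source ever shows $x$. The times $\tin(x)$ and $\tout(x)$ are $\infty$ if the events do not occur. Put
\[ E(t)=\{x : \tin(x)\le t<\tout(x)\}. \]

\begin{lemma}\label{inout}
If $\tout(x)$ is finite, then $x$ is dead at $\tout(x)$ and $\tin(x)<\tout(x)$. If $x$ is gone at $t$, then $\tout(x)\le t$. If $\tout(x)$ is finite, the key of $x$ does not occur in $E(\tout(x))$.
\end{lemma}
\begin{proof}
The source shows $x$ from its birth until it is dead, and $x$ is ready before it is dead. The first Delete to set $x.gone$ has set $x.dead$ and then flushed the path without being cut short. Lemma~\ref{flush} with $i=-1$ gives the second claim. The third follows from the second, because each item is gone before the next with its key is born.
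\end{proof}

The same argument shows that $E(t)$ has at most one item per key. We next establish three properties of Scan and Recheck.

\begin{lemma}\label{cover}
Let Scan$(a,b)$ return $(x,V)$. If $x=\nil$, the ranges of $V$ cover $[a,b]$. Otherwise $x.key\in[a,b]$, a node showed $x$ during the Scan, and the ranges of $V$ cover $[a,x.key)$. The Scan visits and flushes $O(h)$ nodes.
\end{lemma}
\begin{proof}
Until an item is found, the ranges of $V$ and $Q$ partition $[a,b]$. After an internal node $v$ shows an item, they partition $[a,\max R_v]$. After a leaf shows an item, $V$ covers all smaller keys from $a$ on, and $Q$ is empty. This proves the covering claims.

A proper ancestor of a visited node is an ancestor of leaf $a$, of leaf $b$, or of the last visited node that showed an item (possibly that node itself). So $F$ lies on three paths, and every visited node is the root or a child of a node on these paths.
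\end{proof}

\begin{lemma}\label{clear}
If a Scan sees $v_i$ show $\bot$ at a time $t\ge\tau_i(x)$, then $\tout(x)$ is no later than the end of that Scan.
\end{lemma}
\begin{proof}
Let $p$ be the scanning process. Consider the first visit by $p$, in any Scan, that sees $v_i$ show $\bot$ at a time $t'\ge\tau_i(x)$. Let $w$ be the time at which the first installation of $x$ writes $v_i.stamp$. The item is dead at $t'$ (Lemma~\ref{final}), so $\tau_i(x)<w<\tin(x)<t'$.

Every earlier visit by $p$ that found $v_i$ empty read $m_1$ before $\tau_i(x)$. Hence $memo[v_i]$ is a value that the stamp had before $w$, whereas $m_2$ is read after $w$. A stamp never repeats a value, because a process runs the loop of Install($x$) at most once for each $x$. So $m_2\ne memo[v_i]$, and this Scan flushes $v_{i+1},\dots,v_h$ in order after $t'$. These nodes are internal, so no flush is cut short. By Lemmas~\ref{final} and~\ref{flush}, $\tout(x)$ is no later than the end of this Scan, which is the given Scan or an earlier one.
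\end{proof}

\begin{lemma}\label{recheck}
Let a Scan that returns $V$ be followed by Recheck$(V)$.
\begin{enumerate}
\item[(a)] If the test succeeds at $v$, then $z$ is an item, and $v$ showed $z$ at a time between the two Reads of $v$ by the visit and by Recheck.
\item[(b)] If no test succeeds, let $t^*$ be any time from the end of Scan to the start of Recheck. Then no item of $E(t^*)$ has its key in the range of a node of $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the Scan see $v$ show $\bot$ at time $t_1$, with tag $(\varepsilon_1,r_1)$. Let Recheck read $(\varepsilon,r,z,s)$.

(a) If $\varepsilon\ne\varepsilon_1$, then $\varepsilon$ is not the initial epoch. If $s>r_1$, then $s\ne-1$. In both cases $v$ showed the item $z$ in round $(\varepsilon,s)$ by Lemma~\ref{round}(d), and that round began after $t_1$.

(b) Suppose that $x\in E(t^*)$ and that $v=v_i$ is on its path. If $\tau_i(x)\le t_1$, then $\tout(x)\le t^*$ by Lemma~\ref{clear}, a contradiction. So $t_1<\tau_i(x)<\tin(x)\le t^*$. Since $\varepsilon=\varepsilon_1$, round $\rho_i$ has a tag $(\varepsilon,j)$ with $s\le r_1<j\le r$. By Lemma~\ref{round}(d), $v$ showed $\bot$ in that round, contradicting Lemma~\ref{full}.
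\end{proof}

\begin{theorem}\label{lin}
Under the convention, Insert, Delete and Search are linearizable, and the set at time $t$ is $E(t)$.
\end{theorem}
\begin{proof}
Linearize the Insert of $x$ at $\tin(x)$, if this is finite. That time is after the birth of $x$ and before the Insert returns.

Linearize the first invoked Delete($x$) at $\tout(x)$, if this is finite. It is invoked before $x$ is dead and can return only when $x$ is gone, so $\tout(x)$ lies in its interval (Lemma~\ref{inout}). It is a caller's Delete, by the proof of Lemma~\ref{life}. Linearize the other completed Deletes of $x$ at their responses, where they have no effect. These updates produce exactly the sets $E(t)$. A Search linearized at $t$ is placed after the updates at $t$.

Suppose that a Search returns an item $x$. Its key is in $[a,b]$, and a node showed it at some time $t$ during the Search (Lemmas~\ref{cover} and~\ref{recheck}(a)). Thus $t<\tout(x)$. The Search calls Install($x$), so $\tin(x)$ precedes its response. Since $\tin(x)<\tout(x)$, the item is in $E$ at time $\max(t,\tin(x))$. Linearize the Search there.

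Suppose that a Search returns nil. Then $V$ covers $[a,b]$ and no test in Recheck succeeded. Linearize it at the end of its Scan, where $E$ has no key in $[a,b]$ (Lemma~\ref{recheck}(b)).
\end{proof}

\begin{theorem}\label{sem}
Under the convention, let a Search$(a,b)$ or Remove$(a,b)$ run from $t_1$ to $t_2$ and return $x$. With $\min\emptyset=\infty$,
\[
\begin{cases}
\Oset(t_1,t_2)\cap[a,b]=\emptyset & \text{if } x=\nil,\\[2pt]
x.key\in\Uset(t_1,t_2)\cap[a,b]\ \text{ and }\ x.key\le\min\bigl(\Oset(t_1,t_2)\cap[a,b]\bigr) & \text{otherwise.}
\end{cases}
\]
An item returned by a Remove leaves the set during that Remove.
\end{theorem}
\begin{proof}
For Search, only the inequality does not follow from Theorem~\ref{lin}. By Lemma~\ref{cover}, $V$ covers $[a,x.key)$, whether $x$ came from Scan or from Recheck. Let $y\in E(t_1)$ have its key in that interval. The Scan saw a node $v_i$ on the path of $y$ show $\bot$ after $t_1\ge\tin(y)>\tau_i(y)$. So $t_1<\tout(y)<t_2$ (Lemma~\ref{clear}). The key of $y$ is absent at $\tout(y)$ (Lemma~\ref{inout}), so it is not in $\Oset(t_1,t_2)$.

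A Remove contains its Search, so its $\Oset$ is no larger and its $\Uset$ is no smaller. Its item is in the set at a time during the Search, and is gone after the Delete.
\end{proof}

\section{Wait-freedom}

Every operation makes $O(h)$ accesses to nodes and other registers, by the code and Lemma~\ref{cover}. It remains to implement the nodes. We first show that round numbers stay small, although searches also open rounds and there is no bound on the number of searches.

\begin{lemma}\label{count}
Every epoch of every node has $O(n^2uh^2)$ rounds.
\end{lemma}
\begin{proof}
Let $J$ be the time interval of an epoch of $v$. Each round after the first is opened by an Offer whose Refresh read $v$ during $J$. A Flush makes at most two Offers, so it suffices to count the flushes of $v$ that overlap $J$.

Fix a key in $R_v$. Among any $h+1$ consecutive items with this key, one resets $v$ at birth (Lemma~\ref{life}). So at most $h+1$ of them are born during $J$. Of those born earlier, all but the last are gone when $J$ starts. Let $X$ be the set of items with keys in $R_v$ that are born before $J$ ends and are not gone when it starts. Then $|X|\le(h+2)u$.

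Say that a call of Install or Delete \emph{works} if it passes its first test. A process makes at most one working call of each kind per item. At most $n$ calls are in progress when $J$ starts. A working call that starts during $J$, for a key in $R_v$, concerns an item of $X$. Thus at most
\[ m=n+2n(h+2)u \]
working calls for keys in $R_v$ overlap $J$. Each flushes $v$ at most once. Together they make at most $(h+1)m$ writes to stamps, and nothing else writes a stamp in the subtree of $v$ during $J$.

Now fix a process and count its Scans that flush $v$. At most two Scans overlap $J$ without being contained in it. Each of the others flushes $v$ at most once, and only after finding $m_2\ne memo[w]$ at an empty descendant $w$. List the visits in these Scans that find $w$ empty. Except at the first visit, a mismatch requires a write to $w.stamp$ between the read of $m_1$ in the previous visit and the read of $m_2$ in this one. These intervals lie in $J$, and each write lies in at most two of them. There are fewer than $2u$ descendants, so the process flushes $v$ in at most $2+2u+2(h+1)m$ Scans.

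The total number of flushes is at most $m+n\bigl(2+2u+2(h+1)m\bigr)=O(n^2uh^2)$.
\end{proof}

All priorities are therefore less than some $M=O(n^3uh^2)$. A \emph{max register} supports writing a value and reading the largest value written so far, which is initially $0$. We use the following result of Aspnes, Attiya and Censor-Hillel~\cite{aac}: a linearizable wait-free max register for the values $0,\dots,M-1$ can be built from one-bit registers, with at most $\lceil\log_2M\rceil$ steps per operation.

\begin{lemma}\label{node}
As used in Section 2, a node has a linearizable implementation from registers with $O(\log(nu))$ steps per operation.
\end{lemma}
\begin{proof}
An epoch is a record with a max register and an array $slot[0..M-1]$. A register $A$ points to the current record, and this pointer is the name of the epoch. The initial record has $slot[0]=(\nil,-1)$.

Reset($x$) takes a fresh record, writes $(x,0)$ to its $slot[0]$, and writes its address to $A$. Read obtains $\varepsilon$ from $A$, reads $k$ from the max register of $\varepsilon$, and reads $(z,s)$ from its $slot[k]$. It returns $(\varepsilon,\lfloor k/2n\rfloor,z,s)$. An Offer with priority $k$ returns at once if $A\ne\varepsilon$. Otherwise it writes $(z,s)$ to $slot[k]$ and then writes $k$ to the max register.

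A priority identifies a process and a round. A process offers at most once for each tag, because it never reads the preceding round again. So each slot is written at most once, and before its index can be read from the max register.

Regard the max register as atomic. Linearize a Reset at its write to $A$, and an Offer that returns at once at its read of $A$. Any other operation reads some $\varepsilon$ from $A$ and then accesses the max register of $\varepsilon$. If $A$ still holds $\varepsilon$, linearize it at this access. Otherwise linearize it just before the Reset that replaced $\varepsilon$, ordering all such operations by their accesses. That Reset occurs during the operation. The accesses to each max register keep their order, so every Read returns the specified state.
\end{proof}

\begin{theorem}\label{steps}
Under the convention, and with an unlimited supply of read/write registers, Insert, Delete, Search and Remove are deterministic and wait-free. Each takes $O(\log u\cdot\log(nu))$ steps in every execution.
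\end{theorem}
\begin{proof}
There are $O(h)$ accesses per operation, and each takes $O(\log(nu))$ steps (Lemma~\ref{node}). Replacing atomic nodes by linearizable ones preserves Theorems~\ref{lin} and~\ref{sem}.
\end{proof}

As a special case, give each process one key, which it inserts and deletes to set and clear a bit. Then Search over all keys tests whether any bit is set. This is a linearizable wait-free nonzero indicator from unboundedly many registers, with $O(\log^2n)$ worst-case steps.

\section{Lock-free extensions}

This section strengthens the semantics by retrying. For an operation on $[a,b]$, let $c$ be the number of times that an item with a key in $[a,b]$ enters or leaves $E$ during the operation. Each such change belongs to a different update, and updates are wait-free. A step bound proportional to $c+1$ therefore implies lock-freedom.
{\small
\begin{verbatim}
Successor(a, b):
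  repeat:
    (x, V) := Scan(a, b); d := false
    if x != nil: Install(x); d := x.dead
    z := Recheck(V)
    if z != nil: Install(z)
    else if d:   Delete(x)
    else:        return x
\end{verbatim}
}
Successor deletes only items that are already dead. The proofs above, including Lemma~\ref{count}, allow these additional calls of Scan, Install and Delete.

\begin{theorem}\label{succ}
Under the assumptions of Theorem~\ref{steps}, Successor$(a,b)$ is linearizable and returns the item with the smallest key in $[a,b]$, or nil if there is none. It takes $O((c+1)\log u\cdot\log(nu))$ steps.
\end{theorem}
\begin{proof}
Consider the last iteration. If $x=\nil$, argue as in Theorem~\ref{lin}. Otherwise linearize at the read of $x.dead$. At that time $x$ is ready and not dead, so it is in $E$. No key of $[a,x.key)$ occurs in $E$ then (Lemmas~\ref{cover} and~\ref{recheck}(b)).

It remains to find a change of $E$ within $[a,b]$ during every other iteration. Suppose that $z\ne\nil$. A node $v_i$ on the path of $z$ showed $\bot$ at a time $t_1$ in the iteration and showed $z$ later (Lemma~\ref{recheck}(a)). By Lemma~\ref{final}, $t_1<\tau_i(z)<\tin(z)$. The iteration ends with Install($z$), so it contains $\tin(z)$. Suppose instead that $d$ is true. Then $x$ was shown during the iteration and is gone at its end, so the iteration contains $\tout(x)$.
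\end{proof}

\begin{theorem}\label{excl}
Under the assumptions of Theorem~\ref{steps}, and with one test-and-set bit per item, Remove can satisfy Theorem~\ref{sem} and return each item at most once. It then takes $O((c+1)\log u\cdot\log(nu))$ steps.
\end{theorem}
\begin{proof}
Repeat the following. Call Search, and return nil if it does. Otherwise apply test-and-set to the bit of the result $x$, call Delete($x$), and return $x$ if the test-and-set was won. Each bit has at most one winner. Theorem~\ref{sem} holds for the last iteration, and hence for the whole operation. Every earlier iteration contains $\tout(x)$ for its item $x$.
\end{proof}

\section{Lower bounds}

This section shows that logarithmic time is necessary for ordered search, and that the upper bound does not extend to counting. The proof uses the covering method of~\cite{jtt}. Part (b) adds the halving argument used for max registers in~\cite{aac}.

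\begin{theorem}\label{lower}
Consider a deterministic wait-free implementation from any number of read/write registers of any size. Suppose that Insert, Delete and Search are linearizable under the convention.
\begin{enumerate}
\item[(a)] Let $1\le k\le u$. An additional query that answers yes when $|\Oset|\ge k$, and no when $|\Uset|<k$, takes at least $\min(k,u-k+1,n-1)$ steps in the worst case.
\item[(b)] If Search satisfies Theorem~\ref{sem}, then Search$(1,u)$ takes at least $\min(h+1,n-1)$ steps in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the query always takes at most $T\le n-2$ steps, and reserve a process $q$ for it. We construct configurations $C_0,\dots,C_T$, starting from the initial one. In $C_j$, a set $F_j$ of at most $j$ processes is poised to write to distinct registers, and the other processes are idle.

A \emph{continuation} of $C_j$ is a finite execution from $C_j$ that obeys the convention and has no steps by $q$ or $F_j$. Follow a continuation by the pending writes of $F_j$, and then let $q$ run its query alone. The invariant is that the first $j$ steps of $q$, and their results, do not depend on the continuation, and that they access all registers that $F_j$ is poised to write.

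The next action of $q$ is thus determined. Keep $C_j$ and $F_j$ if $q$ has returned, if it writes, if it reads a register that it accessed before, or if it reads a register that no continuation writes. Otherwise it reads a new register $R$ that some continuation writes. Run that continuation until a process is poised to write $R$, add this process to $F_j$, and let the other nonfrozen processes finish their operations. This gives $F_{j+1}$ and $C_{j+1}$. Any continuation of $C_{j+1}$ extends a continuation of $C_j$. The added write does not affect the first $j$ steps of $q$, and it fixes the result of the next one.

Consequently, $q$ gives the same answer after all continuations of $C_T$. Since $T\le n-2$, some process $p$ is available to run them.

(a) Suppose that $T<k$ and $T\le u-k$. Let $p$ search and delete until Search$(1,u)$ returns nil. From then on only the frozen Inserts can add items. So $|\Uset|\le T<k$ for the query, and the answer is no. Now extend this continuation by letting $p$ insert every key that is not the argument of a frozen Insert. This obeys the convention, since all earlier items with those keys have been deleted. The frozen operations cannot delete the new items. So $|\Oset|\ge u-T\ge k$, and the answer is yes, a contradiction.

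(b) Suppose that $T\le h$. Maintain also an interval $K_j$ of $u/2^j$ keys, with $K_0=[1,u]$, such that every key passed to Insert before $C_j$ lies above $K_j$. Allow continuations of $C_j$ to insert only keys of $K_j$. When constructing $C_{j+1}$, consider only continuations that insert keys from the upper half of $K_j$. If a process is frozen, let $K_{j+1}$ be the lower half. Otherwise let it be the upper half. The invariant is preserved as before.

After the empty continuation of $C_T$, the answer is nil or has a key above $K_T$. After $p$ inserts a key $e\in K_T$, the answer must have a key at most $e$. This is a contradiction.
\end{proof}

For $k\le\min(u/2,n-1)$, part (a) is tight up to a factor $O(\log u\cdot\log(nu))$. Run up to $k$ Searches, each starting just above the previous result, and answer yes if all $k$ succeed. Their results are distinct keys of $\Uset$. If $|\Oset|\ge k$, then Theorem~\ref{sem} shows inductively that the $j$th result exists and is at most the $j$th smallest key of $\Oset$.

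\section{Conclusion}

The search semantics of ELB-trees need neither CAS nor linear time. With unboundedly many read/write registers, and without duplicate keys, Insert, Delete and Search are linearizable and take $O(\log u\cdot\log(nu))$ steps in the worst case. Search and a nonexclusive Remove satisfy
\[ x.key\in\Uset\cap[a,b]\quad\text{and}\quad x.key\le\min(\Oset\cap[a,b]), \]
and return nil only if $\Oset\cap[a,b]$ is empty. Under the same interval semantics, testing for $u/2$ keys takes $\Omega(\min(n,u))$ steps.

Two questions remain open. We do not know whether the same step bound is possible with bounded memory. Nor do we know whether the exact Successor of Theorem~\ref{succ} can be made wait-free with polylogarithmic cost from registers.

\end{document}
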